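\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\Leff}{\bar{L}}
\newcommand{\QKM}{Q_{\mathrm{KM}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\begin{document}

\title{A Short Convergence Proof for\\
Accelerated Dynamic Importance Weighting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\emph{Accelerated dynamic importance weighting} (ADIW) trains a classifier under
distribution shift by alternating stochastic gradient steps on the classifier with
projected gradient steps on the sample weights. Fang et al.\ showed that the expected
squared gradient norm is $O(1/\sqrt{S})$ after $S$ iterations. Their proof follows the
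trajectory of the weights through two nested loops and ends with a summation by parts.
We give a self-contained proof in four displayed inequalities that needs neither stage.
Each weight step is charged directly to the smoothness constant, and the gap between
the risk and its upper bound telescopes. The proof recovers the original constant and
covers all nonincreasing learning rates below the original threshold. It uses only a
one-sided property of the projection. As a result, it also applies to the constraint
set of \emph{kernel mean matching}, on which the original projection assumption fails.
\end{abstract}

\section{Introduction}
\label{sec:intro}
\IEEEPARstart{D}{istribution} shift arises when a model is trained on one distribution
and tested on another. \emph{Importance weighting}~(IW) \cite{shimodaira} corrects for
it through (i) \emph{weight estimation}~(WE), which assigns a weight to each training
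sample, and (ii) \emph{weighted classification}~(WC), which minimizes the resulting
weighted risk. \emph{Dynamic IW} \cite{diw} repeats both tasks throughout training.
\emph{Accelerated dynamic IW}~(ADIW), due to Fang et al.~\cite{adiw}, reduces each
round of WE to a few warm-started steps of \emph{projected gradient descent}~(PGD).

The main theorem of \cite{adiw} says that ADIW approaches stationarity at the usual
rate of \emph{stochastic gradient descent}~(SGD) \cite{ghadimi}, even though its
objective keeps changing. The only proof we know is the original one
\cite[Appendix~C]{adiw}, which runs to about twenty displays. Two of its stages can
be avoided.

\textbf{Tracking the Weights.}
The proof first bounds the $L_1$ displacement of the weight vector over one inner step,
then over an inner loop, and then between outer iterations. Only afterwards is the
displacement converted into a change of risk. Convergence, however, depends only on how
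much a single step can \emph{increase} the risk.

\textbf{Summation by Parts.}
The proof then sums differences of risks divided by learning rates. It reindexes the
sums, separates the boundary terms, bounds the remaining risks one by one, and
telescopes their coefficients. If the risk is instead measured from its \emph{upper}
bound, the sum telescopes directly.

We make three contributions:
\begin{itemize}
\item \textbf{Simplicity.} We prove the theorem, with its original constant, in four
displays. The only tools are Taylor's theorem and the identity
$\bE\|X\|^2=\|\bE X\|^2+\bE\|X-\bE X\|^2$.
\item \textbf{Generality.} One bound covers the learning rate $c/\sqrt{S}$ in the
statement of \cite{adiw} and the learning rate $c/\sqrt{s}$ in its proof. For the
former, the noise terms are halved.
\item \textbf{Coverage.} The proof extends to the constraints of \emph{kernel mean
matching}~(KMM) \cite{kmm}, which violate the projection assumption of \cite{adiw}.
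\end{itemize}
The argument is still the classical descent argument, and we claim no new optimization
technique.

Section~\ref{sec:background} fixes the setting, Section~\ref{sec:main} states the
theorem, and Section~\ref{sec:kmm} treats KMM. Earlier analyses, the assumptions, and
the proofs are in the appendices. The whole proof of the theorem is
Appendix~\ref{app:proof}.

\section{Background}
\label{sec:background}
We recall the objective and the iteration analyzed in \cite{adiw}.

\subsection{Problem Setting}
Given training data $\{(\boldsymbol{x}_i,y_i)\}_{i=1}^{n}$, a classifier
$\boldsymbol{f}_\theta$, and a positive loss $\ell$, the weighted risk is
\begin{align}
R(\theta,w)=\frac1n\sum_{i=1}^{n}w_i\,
\ell(\boldsymbol{f}_\theta(\boldsymbol{x}_i),y_i).
\end{align}
Here $n$ and $R$ are the $n_{\mathrm{tr}}$ and $R_{\mathrm{tr}}$ of \cite{adiw}.
The gradient $\nabla R$ is taken in $\theta$ with $w$ held fixed. We write $\|\cdot\|$
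and $\|\cdot\|_1$ for the $L_2$ and $L_1$ norms.

\subsection{The ADIW Iteration}
Let $Q\subset\bR^n$ be a closed convex set of feasible weights, with Euclidean
projection $\Pi_Q$. Start from $\theta_1$ and $\calW_1\in Q$. Each outer iteration
$s=1,\dots,S$ has two parts.

(i) \emph{Weighted Classification.}
Given a stochastic estimate $g_s$ of $h_s:=\nabla R(\theta_s,\calW_s)$ and a
deterministic learning rate $\alpha_s>0$, set
\begin{align}
\theta_{s+1}=\theta_s-\alpha_s g_s.
\end{align}

(ii) \emph{Weight Estimation.}
From $\calW_{s,0}=\calW_s$, take $T\ge1$ steps
\begin{align}
\calW_{s,t+1}=\Pi_Q(\calW_{s,t}-v_{s,t}),\quad 0\le t<T,
\end{align}
and set $\calW_{s+1}=\calW_{s,T}$. The vector
$v_{s,t}=\eta_t\tilde\nabla_{\calW}\widehat J(\calW_{s,t};\theta_s)$ is a stochastic
gradient of the WE objective $\widehat J$ multiplied by a step size $\eta_t$.

As in \cite[Appendix~C]{adiw}, the output is $(\theta_\tau,\calW_\tau)$, where $\tau$
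is uniform on $\{1,\dots,S\}$ and independent of the run.

\section{Convergence Analysis}
\label{sec:main}
This section states the convergence bound and compares it with
\cite[Theorem~III.1]{adiw}.

\subsection{Main Result}
The assumptions, listed in Appendix~\ref{app:assumptions}, involve a smoothness
constant $L$ and a variance bound $\sigma^2$. With $M$ a bound on the loss, define the
\emph{effective smoothness constant}
\begin{align}
\Leff:=L+\frac{2MT}{n}.
\end{align}

\begin{theorem}[Convergence of ADIW]
\label{thm:main}
Let Assumptions~\ref{as:smooth}--\ref{as:we} hold, let $0<\ell<M$, and let all learned
weights lie in $[0,B]$. If $1/\Leff\ge\alpha_1\ge\dots\ge\alpha_S>0$, then
\begin{align}
\label{eq:general}
\bE\|\nabla R(\theta_\tau,\calW_\tau)\|^2
\le\frac{2BM}{S\alpha_S}+\frac{\Leff\sigma^2}{S}\sum_{s=1}^{S}\alpha_s.
\end{align}
In particular, if these rates are $\alpha_s=c/\sqrt{S}$ or $\alpha_s=c/\sqrt{s}$ for a
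constant $c>0$, then
\begin{align}
\label{eq:rate}
\bE\|\nabla R(\theta_\tau,\calW_\tau)\|^2\le\frac{\Delta}{\sqrt{S}},
\end{align}
where $\Delta=\frac{2BM}{c}+2cL\sigma^2+\frac{4cMT\sigma^2}{n}$. Thus
$O(1/\epsilon^2)$ iterations bring the left-hand side down to $\epsilon$.
\end{theorem}

Eq.~\eqref{eq:rate} is the bound of \cite{adiw}, with the same $\Delta$. For
$\alpha_s=c/\sqrt{S}$, Eq.~\eqref{eq:general} gives the smaller constant
$2BM/c+c\Leff\sigma^2$.

The reason for the result is that a weight step raises the risk by at most
$\frac{M}{n}\|\theta_{s+1}-\theta_s\|^2$. This has the same form as the Taylor
remainder $\frac{L}{2}\|\theta_{s+1}-\theta_s\|^2$ of the classifier step. The whole
effect of the $T$ weight steps is therefore to replace $L$ by $\Leff$.

\subsection{The Learning-Rate Condition}
The condition $\alpha_s\le1/\Leff$ is not a new restriction. It is absent from the
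statement in \cite{adiw}, but the proof there imposes
$\alpha_s<n/(2MT+nL)=1/\Leff$. For $\alpha_s=c/\sqrt{S}$ and any fixed $c>0$, it holds
as soon as $S\ge c^2\Leff^2$.

Without such a condition, Eq.~\eqref{eq:rate} is false. Take $n=T=1$, $Q=\{1\}$, a
constant $\widehat J$, exact gradients, and the loss $2-\cos\theta$ with
$\theta\in\bR$. All other hypotheses hold with $B=L=1$, $M=4$, and $\sigma=0$. For
$S=4$ and $c=2\pi$, the rate $c/\sqrt{S}$ equals $\pi$, and the iterates from
$\theta_1=\pi/2$ alternate between $\pm\pi/2$. Every squared gradient is $1$, whereas
$\Delta/\sqrt{S}=2/\pi<1$.

\section{Instantiation for Kernel Mean Matching}
\label{sec:kmm}
This section gives a by-product of the proof and is not needed for
Theorem~\ref{thm:main}. KMM uses the constraint set
\begin{align*}
\QKM=\Big\{w\in\bR^n:\ 0\le w_i\le U,\
\Big|\frac1n\sum_{i=1}^n w_i-1\Big|\le\delta\Big\},
\end{align*}
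with a slack $\delta>0$ and a cap $U\in(1+\delta,\infty]$. The version in \cite{adiw}
has $U=\infty$.

Condition (W1) in Assumption~\ref{as:we} requires the Euclidean projection to be
nonexpansive in the $L_1$ norm. This fails on $\QKM$ for every $n\ge3$. Indeed, let
$w=(1+\delta)\mathbf{1}$ and let $e_1$ be the first coordinate vector. For $\gamma>0$,
the projection of $w+\gamma e_1$ onto the half-space
$\{u:\sum_i u_i\le n(1+\delta)\}$ is $w+\gamma(e_1-\mathbf{1}/n)$. For small $\gamma$
this point lies in $\QKM$, so it is also the projection onto $\QKM$. Its $L_1$ distance
from $w$ is $2\gamma(1-1/n)>\gamma$.

Half of this distance comes from weights that decrease, and these cannot raise the
risk. Our proof pays only for increases of the risk, which leads to the following
result, proved in Appendix~\ref{app:kmm}.

\begin{proposition}
\label{prop:kmm}
For $Q=\QKM$, Theorem~\ref{thm:main} holds with the same constants and without
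condition \textup{(W1)}.
\end{proposition}

\section{Conclusions}
We proved the convergence theorem for ADIW by absorbing the weight steps into the
smoothness constant and telescoping a single sum. The same proof covers the KMM
constraints. Like the original analysis, it concerns the idealized iteration of
Section~\ref{sec:background} and relies on condition (W2), which ties the size of the
weight steps to that of the classifier step. WE step sizes that violate (W2) remain
outside its scope.

\begin{thebibliography}{11}

\bibitem{shimodaira}
H.~Shimodaira, ``Improving predictive inference under covariate shift by weighting the
log-likelihood function,'' \emph{J. Statist. Plann. Inference}, vol.~90, no.~2,
pp.~227--244, 2000.

\bibitem{diw}
T.~Fang, N.~Lu, G.~Niu, and M.~Sugiyama, ``Rethinking importance weighting for deep
learning under distribution shift,'' in \emph{NeurIPS}, 2020.

\bibitem{adiw}
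T.~Fang, N.~Lu, G.~Niu, K.~Fukumizu, and M.~Sugiyama, ``Accelerated dynamic importance
weighting with versatile divergence-minimizing estimators,'' arXiv:2605.25499, 2026.

\bibitem{ghadimi}
S.~Ghadimi and G.~Lan, ``Stochastic first- and zeroth-order methods for nonconvex
stochastic programming,'' \emph{SIAM J. Optim.}, vol.~23, no.~4, pp.~2341--2368, 2013.

\bibitem{kmm}
J.~Huang, A.~J. Smola, A.~Gretton, K.~M. Borgwardt, and B.~Sch\"olkopf, ``Correcting
sample selection bias by unlabeled data,'' in \emph{NeurIPS 19}, 2007.

\bibitem{shu}
J.~Shu, Q.~Xie, L.~Yi, Q.~Zhao, S.~Zhou, Z.~Xu, and D.~Meng, ``Meta-Weight-Net:
Learning an explicit mapping for sample weighting,'' in \emph{NeurIPS}, 2019.

\bibitem{zinkevich}
M.~Zinkevich, ``Online convex programming and generalized infinitesimal gradient
ascent,'' in \emph{ICML}, 2003.

\bibitem{kavis}
A.~Kavis, K.~Y. Levy, and V.~Cevher, ``High probability bounds for a class of
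nonconvex algorithms with AdaGrad stepsize,'' arXiv:2204.02833, 2022.

\bibitem{stepdecay}
X.~Wang, S.~Magn\'usson, and M.~Johansson, ``On the convergence of step decay
step-size for stochastic optimization,'' arXiv:2102.09393, 2021.

\bibitem{storm}
A.~Cutkosky and F.~Orabona, ``Momentum-based variance reduction in non-convex SGD,''
in \emph{NeurIPS}, 2019.

\bibitem{capped}
W.~Wang and C.~Lu, ``Projection onto the capped simplex,'' arXiv:1503.01002, 2015.

\end{thebibliography}

\clearpage
\onecolumn
\appendices

\section{Discussion of Earlier Analyses}
\label{app:related}
This appendix records where the ingredients come from.

\textbf{SGD and Reweighting.}
The descent argument with a randomly chosen output follows Ghadimi and
Lan~\cite{ghadimi}. Splitting the change of an objective into a classifier part and a
weighting part is familiar from Shu et al.~\cite{shu}. The theorem, its assumptions,
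and the use of the loss bound to control the effect of new weights are due to Fang et
al.~\cite{adiw}. They also obtain Eqs.~\eqref{eq:descent} and~\eqref{eq:expected}
below. Our proof shortens the route to these two inequalities and the route from them
to the conclusion.

\textbf{Decreasing Learning Rates.}
Dividing by the learning rate and summing by parts is standard in online learning
\cite{zinkevich}, and appears for nonconvex objectives in \cite[Eq.~(9)]{kavis}. Wang
et al.~\cite[Theorem~3.5]{stepdecay} use an upper bound on a fixed objective to obtain
a rate without a logarithmic factor for $c/\sqrt{s}$, with a nonuniform output rule.
Our last step is a potential-function form of the summation argument. Potentials scaled
by the previous learning rate occur, for example, in \cite{storm}.

\textbf{Projections.}
The clipping formula in Appendix~\ref{app:kmm} is standard; see \cite{capped} for the
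case of an equality constraint on the sum.

\section{Assumptions of Theorem~\ref{thm:main}}
\label{app:assumptions}
These are the assumptions of \cite[Appendix~B]{adiw}, in the form in which the proof
there uses them. We write $\bE_s$ for the conditional expectation given
$(\theta_s,\calW_s)$.

\begin{assumption}[Smoothness]
\label{as:smooth}
For each $w\in Q\cap[0,B]^n$, the function $R(\cdot,w)$ is twice differentiable, and
$-LI\preceq\nabla^2R(\theta,w)\preceq LI$ for all $\theta$.
\end{assumption}

\begin{assumption}[Gradient noise]
\label{as:noise}
For each $s$, we have $\bE_s g_s=h_s$ and $\bE_s\|g_s-h_s\|^2\le\sigma^2$.
\end{assumption}

\begin{assumption}[Weight steps]
\label{as:we}
The projection and the inner steps obey the following bounds:
\begin{itemize}
\item[] (W1) $\|\Pi_Q(u)-\Pi_Q(u')\|_1\le\|u-u'\|_1$ for all $u,u'\in\bR^n$;
\item[] (W2) $\|v_{s,t}\|_1\le\alpha_s^2\|g_s\|^2$ for all $s$ and $t$.
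\end{itemize}
\end{assumption}

\section{Proof of Theorem~\ref{thm:main}}
\label{app:proof}
\begin{proof}
\emph{One iteration.}
The risk is linear in the weights, with coefficients in $(0,M/n)$, and $w=\Pi_Q(w)$ for
$w\in Q$. Hence (W1) gives, for all $\theta$, $w\in Q$, and $v\in\bR^n$,
\begin{align}
\label{eq:step}
R(\theta,\Pi_Q(w-v))-R(\theta,w)\le\frac{M}{n}\|v\|_1.
\end{align}
Let $R_s=R(\theta_s,\calW_s)$. Pass from $(\theta_s,\calW_s)$ to
$(\theta_{s+1},\calW_{s+1})$ by moving $\theta$ first and then making the $T$ weight
steps. Bounding the first move by Taylor's theorem and Assumption~\ref{as:smooth}, and
each of the others by Eq.~\eqref{eq:step} and (W2), we get
\begin{align}
\label{eq:descent}
R_{s+1}-R_s\le-\alpha_s\langle h_s,g_s\rangle
+\Big(\frac{L}{2}+T\cdot\frac{M}{n}\Big)\alpha_s^2\|g_s\|^2
=-\alpha_s\langle h_s,g_s\rangle+\frac{\Leff\alpha_s^2}{2}\|g_s\|^2.
\end{align}
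By Assumption~\ref{as:noise}, $\bE_s\langle h_s,g_s\rangle=\|h_s\|^2$ and
$\bE_s\|g_s\|^2\le\|h_s\|^2+\sigma^2$. Since $\Leff\alpha_s\le1$, it follows that
\begin{align}
\label{eq:expected}
\bE_s R_{s+1}-R_s\le-\frac{\alpha_s}{2}\big(\|h_s\|^2-\Leff\sigma^2\alpha_s\big).
\end{align}

\emph{All iterations.}
Let $H_s=BM-\bE R_s$, which lies in $[0,BM]$, and put $\alpha_0=\alpha_1$. Taking
expectations in Eq.~\eqref{eq:expected}, and then using $H_s\ge0$ and
$\alpha_s\le\alpha_{s-1}$, we obtain
\begin{align}
\label{eq:telescope}
\bE\|h_s\|^2-\Leff\sigma^2\alpha_s
\le\frac{2(H_{s+1}-H_s)}{\alpha_s}
\le\frac{2H_{s+1}}{\alpha_s}-\frac{2H_s}{\alpha_{s-1}}.
\end{align}
Summed over $s=1,\dots,S$, the right-hand side telescopes to at most $2BM/\alpha_S$.
Dividing by $S$ proves Eq.~\eqref{eq:general}. Both schedules in the theorem have
$\alpha_S=c/\sqrt{S}$ and $\sum_{s=1}^S\alpha_s\le2c\sqrt{S}$, and
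$\Delta=2BM/c+2c\Leff\sigma^2$. This proves Eq.~\eqref{eq:rate}, whose right-hand side
is at most $\epsilon$ once $S\ge\Delta^2/\epsilon^2$.
\end{proof}

\section{Proof of Proposition~\ref{prop:kmm}}
\label{app:kmm}
\begin{proof}
Condition (W1) was used only for Eq.~\eqref{eq:step}, so it suffices to prove that
inequality for $Q=\QKM$. Let $w\in Q$ and $p=\Pi_Q(w-v)$, and write
$a_+=\max\{a,0\}$. Since $0<\ell<M$, we have
$R(\theta,p)-R(\theta,w)\le\frac{M}{n}\sum_i(p_i-w_i)_+$. It remains to show that
\begin{align}
\label{eq:positive}
\sum_{i=1}^n(p_i-w_i)_+\le\|v\|_1.
\end{align}
All constraints are affine, so the Karush--Kuhn--Tucker conditions hold at $p$. They
give $p_i=\min\{U,(w_i-v_i-\lambda)_+\}$, where $\lambda$ is the multiplier of the upper
bound on $\sum_i p_i$ minus that of the lower bound.

If $\lambda\ge0$, then $p_i\le w_i+|v_i|$ for every $i$ because $w_i\ge0$, and
Eq.~\eqref{eq:positive} follows.

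If $\lambda<0$, then $p_i\ge w_i-|v_i|$ for every $i$ because $w_i\le U$. Moreover, the
lower bound is active, so $\sum_i p_i=n(1-\delta)\le\sum_i w_i$. Therefore
$\sum_i(p_i-w_i)_+\le\sum_i(w_i-p_i)_+\le\|v\|_1$.
\end{proof}

\end{document}
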